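# The Price of Orthogonal Invariance in Multi-Class Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-class linear discriminant analysis can be carried out by penalized regression of the class indicators. Optimal scoring reduces to such a regression when its penalty is orthogonally invariant, whereas the formulation of Bing, Li and Wegkamp accepts any penalty. We ask how many observations this freedom saves.

Suppose there are $L$ classes and each column of the regression matrix has at most $s$ non-zero entries, on its own support. Up to factors $L^{o(1)}$, consistent estimation requires $Ls$ observations in general, $L(s+L)$ with an invariant penalty, and $L(s\sqrt L+L)$ with an invariant penalty in polynomial time. All three thresholds are attained, and only the last lower bound is conditional, on the planted biclique conjecture. For $s\ge L$, invariance is therefore statistically free but costs a factor $\sqrt L$ computationally.

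If $r$ Fisher directions are sparse instead, abandoning invariance does not help. The threshold is $r(s+L)$ over all classifiers and, under the same conjecture, $r(s\sqrt L+L)$ over all polynomial-time classifiers. A semidefinite penalty attains the latter with unknown covariance, improving on the requirement $rsL$ of group-lasso theory.

## 1 Introduction

Linear discriminant analysis (LDA) classifies through a subspace of low dimension, and its high-dimensional versions assume that some basis of this subspace is sparse. With many classes there are several natural bases, and a procedure may or may not be tied to one of them. This paper measures the effect of that choice on the sample size.

Let the label $Y$ equal the $\ell$th basis vector $e_\ell\in\mathbb R^L$ with probability $\pi_\ell>0$, and let
$$X\mid Y=e_\ell\sim N_p(\mu_\ell,\Sigma_w),\qquad \mathbb E X=0 .$$
Write $M=(\mu_1,\dots,\mu_L)$, $D_\pi=\mathrm{diag}(\pi)$ and $\Sigma=\mathrm{Cov}(X)$. With $B^*=\Sigma_w^{-1}M$, the Bayes rule is
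$$g^*(x)=\arg\min_{\ell}\ \big\{\|\Sigma_w^{1/2}B^*_{\cdot\ell}\|_2^2-2x^\top B^*_{\cdot\ell}-2\log\pi_\ell\big\}.$$
The training data $\mathbf X\in\mathbb R^{n\times p}$, $\mathbf Y\in\{0,1\}^{n\times L}$ consist of independent observations, exactly $n\pi_\ell$ of them from class $\ell$.

Two other matrices have the same column space as $B^*$. One is the regression matrix $B=\Sigma^{-1}MD_\pi$. The other is the matrix $F=(F_1,\dots,F_r)$ of Fisher directions. These are the $\Sigma_w$-orthonormal eigenvectors of $\Sigma_w^{-1}MD_\pi M^\top$ with non-zero eigenvalue. The three matrices have the same zero rows, but the columns of one may be much sparser than those of the others.

### 1.1 Existing approaches

Witten and Tibshirani (2011) and Clemmensen et al. (2011) seek sparse columns of $F$ through non-convex programs. Gaynanova (2020) shows that penalized optimal scoring becomes a single regression if the penalty is *orthogonally invariant*, that is, unchanged when the coefficient matrix is multiplied on the right by an orthogonal matrix. For the group lasso with $k$ non-zero rows she obtains prediction error of order $kL\log(p)/n$. For $r$ directions with distinct supports of size $s$, this needs $n\gg rsL$. We know of no polynomial-time guarantee in that model that removes this product.

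Bing, Li and Wegkamp (2024) prove that
$$B^*=BH^{-1},\qquad H=D_\pi-B^\top\Sigma B, \tag{1.1}$$
and use this to turn any estimate of $B$ into a classifier. They emphasize that non-invariant penalties, such as the entrywise lasso, thereby become available. For $s$-sparse columns of $B$ and bounded class separation, they obtain excess risk $sL^2/n$ and indicate a slow rate $\sqrt{sL/n}$, both up to logarithms. Neither paper determines what the *best* invariant penalty could achieve.

Vu and Lei (2013) give minimax rates, without computational constraints, for principal subspaces with a column-sparse basis. Computational barriers for one sparse component are due to Berthet and Rigollet (2013b), and for one submatrix to Ma and Wu (2015). The two factorization norms used below come from Richard, Obozinski and Vert (2014) and Bach, Mairal and Ponce (2008).

### 1.2 Our contributions

We determine what is gained by giving up orthogonal invariance. Consider equally likely classes with $p$ a sufficiently large polynomial in $L$. Call $n^*$ a threshold if, for every $\epsilon>0$, success is possible when $n\ge L^\epsilon n^*$ and impossible when $n\le L^{-\epsilon}n^*$.

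| Procedures allowed | $s$-sparse columns of $B$: estimating $B$ | $r\le L/2$ sparse Fisher directions: classifying |
|---|---|---|
| All | $Ls$ | $r(s+L)$ |
| Polynomial time | $Ls$ | $r(s\sqrt L+L)$ † |
| Invariant | $L(s+L)$ | $r(s+L)$ |
| Invariant, polynomial time | $L(s\sqrt L+L)$ † | $r(s\sqrt L+L)$ † |

The lower bounds marked † assume the planted biclique conjecture.

**(a)** For the upper bounds, we show that a semidefinite penalty exploits column sparsity in $B$, $B^*$ or $F$ without being told which of them is sparse. The resulting classifier approaches the Bayes risk. The covariance $\Sigma_w$ is unknown and need not be sparse, and no gaps between Fisher's eigenvalues are required.

**(b)** For the lower bounds, we construct models with Bayes error at most $1/L$ on which the procedures in question fail completely. The first column of the table shows that the freedom offered by (1.1) has a value that no tractable invariant penalty can reproduce. The second shows that the computational difficulty of sparse Fisher directions persists under any reformulation.

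Section 2 describes the procedures and Section 3 states the results. The appendices contain the remaining proofs.

### 1.3 Notation

For a matrix $Z$, $\|Z\|_1$ and $\|Z\|_\infty$ are entrywise norms, and $\|Z\|_{1,2}$ is the sum of the Euclidean norms of the rows. The Frobenius and operator norms are $\|Z\|_F$ and $\|Z\|_{\rm op}$. The dual of a norm $\Omega$ is $\Omega^*$. We put $\zeta=\log(p\vee n)$ and $\widehat\Sigma=\mathbf X^\top\mathbf X/n$, and write $P_{\mathbf Y}$ for the projection onto the column space of $\mathbf Y$. Constants $c,C$, and those implicit in $\lesssim$, depend only on $\kappa$ in Assumption 1.

## 2 Methodology

We use the rescaled matrices
$$\Theta=MD_\pi^{1/2},\qquad W=BD_\pi^{-1/2}=\Sigma^{-1}\Theta,\qquad W^*=B^*D_\pi^{1/2}=\Sigma_w^{-1}\Theta .$$
Since $\Sigma=\Sigma_w+\Theta\Theta^\top$, we have $\Sigma W^*=\Theta(I+\Theta^\top\Sigma_w^{-1}\Theta)$. Identity (1.1) thus takes the form
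$$W=W^*J,\qquad J=I-W^\top\Sigma W=(I+\Theta^\top\Sigma_w^{-1}\Theta)^{-1}. \tag{2.1}$$

**Assumption 1.** The eigenvalues of $\Sigma_w$ lie in $[1/\kappa,\kappa]$. For some $\Delta\ge1$, all squared distances $(\mu_k-\mu_\ell)^\top\Sigma_w^{-1}(\mu_k-\mu_\ell)$ are at most $\Delta$.

As $\mathbb EX=0$, this gives $\sum_\ell\pi_\ell\mu_\ell^\top\Sigma_w^{-1}\mu_\ell\le\Delta$. Hence
$$\|\Sigma_w^{1/2}W\|_F^2\le\|\Sigma_w^{1/2}W^*\|_F^2\le\Delta,\qquad (1+\Delta)^{-1}I\preceq J\preceq I. \tag{2.2}$$

### 2.1 Estimation of the regression matrix

Let $\widetilde{\mathbf Y}=\mathbf YD_\pi^{-1/2}$. We set $\widehat B=\widehat WD_\pi^{1/2}$, where $\widehat W$ minimizes
$$\frac1n\|\widetilde{\mathbf Y}-\mathbf XA\|_F^2+\lambda\,\Omega(A)\qquad\text{over }A\in\mathbb R^{p\times L}. \tag{2.3}$$
An objective value within $\lambda$ of the minimum is enough. We compare four penalties:
$$
\begin{aligned}
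\Omega_1(A)&=\|A\|_1/\sqrt s,\\
\Omega_2(A)&=\inf\Big\{\sum_i\|u_i\|_2\|v_i\|_2:\ A=\sum_iu_iv_i^\top,\ \|u_i\|_0\le s\Big\},\\
\Omega_3(A)&=\min\Big\{\tfrac12\big(\mathrm{tr}K+\|K\|_1/s+\mathrm{tr}\,T\big):\ \begin{pmatrix}K&A\\A^\top&T\end{pmatrix}\succeq0\Big\},\\
\Omega_4(A)&=\|A\|_{1,2}/\sqrt s .
\end{aligned}
$$
Their effective dimensions will be
$$d_1=s,\qquad d_2=s+L,\qquad d_3=s\sqrt L+L,\qquad d_4=sL .$$

The first and last are the lasso and the group lasso. The second is a case of the $(k,q)$-trace norm of Richard et al. (2014). The third is, up to scaling, the relaxation proposed for dictionary learning by Bach et al. (2008). All but $\Omega_1$ are orthogonally invariant; for $\Omega_3$, replace $(A,T)$ by $(AO,O^\top TO)$. With $\Omega_1$, $\Omega_3$ or $\Omega_4$, problem (2.3) is a semidefinite program of polynomial size.

**Lemma 1.** *We have $\Omega_4\le\Omega_1$ and $\Omega_4\le\Omega_3\le\frac32\Omega_2$. Moreover, $\Omega_2^*(Z)=\max_{|S|\le s}\|Z_{S\cdot}\|_{\rm op}$, and any decomposition $ZZ^\top=S_1+S_2$ gives*
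$$\Omega_3^*(Z)^2\le\|S_1\|_{\rm op}\vee s\|S_2\|_\infty . \tag{2.4}$$

*Proof.* The first inequality and the formula for $\Omega_2^*$ follow from the definitions. If $(K,T)$ is feasible for $A$, then
$$\langle K,ZZ^\top\rangle-2x\langle Z,A\rangle+x^2\,\mathrm{tr}\,T\ge0\qquad\text{for all }x\in\mathbb R .$$
Therefore
$$\langle Z,A\rangle^2\le\langle K,ZZ^\top\rangle\,\mathrm{tr}\,T\le(\|S_1\|_{\rm op}\vee s\|S_2\|_\infty)(\mathrm{tr}K+\|K\|_1/s)\,\mathrm{tr}\,T,$$
and the arithmetic–geometric mean inequality gives (2.4). Taking $S_1=0$, and for $Z$ the matrix of normalized rows of $A$, gives $\Omega_4\le\Omega_3$.

Finally, $\Omega_3$ is homogeneous and subadditive. For unit vectors $u,v$ with $\|u\|_0\le s$, the choice $K=uu^\top$, $T=vv^\top$ shows that $\Omega_3(uv^\top)\le3/2$. ∎

The invariant penalties are small under each of the three sparsity assumptions.

**Lemma 2.** *Let Assumption 1 hold.*

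1. *If the columns of $B$ are $s$-sparse, then $\Omega_1(W)\vee\Omega_2(W)\le\sqrt{\kappa L\Delta}$.*
2. *If the columns of $B^*$ are $s$-sparse, then $\Omega_2(W)\le\sqrt{\kappa L\Delta}$.*
3. *If $F_1,\dots,F_r$ are $s$-sparse, then $\Omega_2(W)\le\sqrt{\kappa r\Delta}$.*

*Proof.* In the first case, both norms are at most $\sum_\ell\|W_{\cdot\ell}\|_2\le\sqrt L\|W\|_F$. In the second, $W=\sum_\ell W^*_{\cdot\ell}J_{\ell\cdot}$ with $\|J_{\ell\cdot}\|_2\le1$, so $\Omega_2(W)\le\sqrt L\|W^*\|_F$. In the third, $W=\sum_aF_a(W^\top\Sigma_wF_a)^\top$, where $\|F_a\|_2^2\le\kappa$ and $\sum_a\|W^\top\Sigma_wF_a\|_2^2=\|\Sigma_w^{1/2}W\|_F^2$. Apply Cauchy–Schwarz and (2.2). ∎

### 2.2 Estimation of the discriminant functions

Following Bing et al. (2024), put $\widehat H=D_\pi-\widehat B^\top\widehat\Sigma\widehat B$ and let $b_1,\dots,b_L$ be the columns of $\widehat B\widehat H^{+}$, where $+$ denotes the pseudo-inverse. With $\widehat\Sigma_w=\mathbf X^\top(I-P_{\mathbf Y})\mathbf X/(n-L)$, our classifier is
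$$\widehat g(x)=\arg\min_\ell\ \big\{\widehat\rho_\ell^{\,2}-2x^\top b_\ell-2\log\pi_\ell\big\},\qquad \widehat\rho_\ell=\|\widehat\Sigma_w^{1/2}b_\ell\|_2+\tau\|b_\ell\|_1 . \tag{2.5}$$

The intercept differs from theirs. We control the error in $b_\ell$ only on average over $\ell$, so a few classes may be estimated badly. Making $\widehat\rho_\ell$ an upper bound for $\|\Sigma_w^{1/2}b_\ell\|_2$ limits the damage those classes can do.

## 3 Theoretical guarantees

We measure the regression error by
$$\mathcal E(\widehat B)=\|\Sigma_w^{1/2}(\widehat B-B)D_\pi^{-1/2}\|_F^2 .$$
The excess risk $\mathcal R(\widehat g)$ is the misclassification probability given the training data, minus the Bayes error.

### 3.1 A unified upper bound

**Theorem 3.** *Let Assumption 1 hold and let $(\Omega,d)=(\Omega_i,d_i)$ for some $i\le4$. Suppose that $\Omega(W)\le2\sqrt{\kappa r\Delta}$ for a number $r\ge1$ with $rd\ge L$. For a sufficiently large $C_0=C_0(\kappa)$, set*
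$$\lambda=C_0\sqrt{\Delta d\zeta/n},\qquad \tau=C_0\sqrt{\zeta/n},\qquad \eta=\sqrt{rd\zeta/n}.$$
*If $\Delta^3\eta\le c$, then with probability at least $1-C/n$ the matrix $\widehat H$ is invertible and*
$$\mathcal E(\widehat B)\lesssim\Delta\eta,\qquad \mathcal R(\widehat g)\lesssim\Delta^2\sqrt\eta .$$

*Proof.* See Appendix A.1. ∎

For the thresholds we work in the following regime.

**Assumption 2.** The classes are equally likely, $L\to\infty$, and $s^2L^{15}\le p\le L^{O(1)}$. The integer parameters are computable in time polynomial in $L$.

Consider the models that satisfy Assumption 1, for a fixed $\kappa\ge1$, with all squared distances between distinct classes in $[16\log L,150\log L]$. A union bound shows that their Bayes error is at most $1/L$. Let $\mathcal P_B(s)$ consist of those with $s$-sparse columns of $B$, and $\mathcal P_F(r,s)$ of those with $r$ Fisher directions, each $s$-sparse. Lemmas 1 and 2 and Theorem 3 give the following.

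**Corollary 4.** *Let Assumption 2 hold and fix $\epsilon>0$. Both $\mathcal E(\widehat B)$ and the misclassification probability of $\widehat g$ tend to zero in probability, uniformly*

1. *over $\mathcal P_B(s)$, if $\Omega=\Omega_i$ with $1\le i\le4$ and $n\ge L^\epsilon Ld_i$;*
2. *over $\mathcal P_F(r,s)$, if $\Omega=\Omega_i$ with $2\le i\le4$ and $n\ge L^\epsilon rd_i$.*

### 3.2 Lower bounds under a sparse regression matrix

Let $\mathcal O$ be the group of orthogonal $L\times L$ matrices that fix the all-ones vector $1_L$. For $O\in\mathcal O$, the matrix
$$Q_O=I-P_{\mathbf Y}+(L/n)\,\mathbf YO\mathbf Y^\top$$
is orthogonal and satisfies $Q_O\mathbf Y=\mathbf YO$.

**Definition 1.** A possibly randomized estimator is *invariant* if $\widehat B(Q_O\mathbf X)$ has the same law as $\widehat B(\mathbf X)O^\top$, for every fixed $\mathbf X$ and every $O\in\mathcal O$.

Since $\|\mathbf Y-Q_O\mathbf XA\|_F=\|\mathbf Y-\mathbf XAO\|_F$, every orthogonally invariant penalty, convex or not, gives an invariant estimator when the minimizer is unique. If there are ties, then $\widehat B(Q_O\mathbf X)O$ with $O$ uniform on $\mathcal O$ is an invariant choice of minimizer. Corollary 4 applies to this choice.

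The computational bounds use the bipartite planted clique conjecture; see Brennan and Bresler (2020, Conjecture 2.3). Algorithms are randomized, and real arithmetic, elementary functions and Gaussian draws have unit cost.

**Conjecture 1.** *Let $m_1,m_2\to\infty$ be polynomially related, with $k_1=o(\sqrt{m_1})$ and $k_2=o(\sqrt{m_2})$. Consider testing an $m_1\times m_2$ matrix of independent fair bits against the same matrix with a uniformly placed $k_1\times k_2$ submatrix set to one. No polynomial-time test has both error probabilities tending to zero, even along a subsequence.*

We say that an estimator *fails* if there are models in $\mathcal P_B(s)$ with $\mathcal E(0)\asymp\log L$ on which
$$\mathbb E\,\mathcal E(\widehat B)\ge(1-o(1))\,\mathcal E(0).$$
It is then asymptotically no better than the zero matrix.

**Theorem 5.** *Let Assumption 2 hold and fix $\epsilon>0$.*

1. *If $n\le L^{-\epsilon}Ls$, every estimator fails, and every classifier has worst-case error over $\mathcal P_B(s)$ tending to one.*
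2. *If $n\le L^{-\epsilon}L(s+L)$, every invariant estimator fails.*
3. *Under Conjecture 1, if $n\le L^{-\epsilon}L(s\sqrt L+L)$, every invariant polynomial-time estimator fails. If also $s\ge\sqrt L$, every classifier that uses $x$ only through $\widehat B^\top x$ has worst-case error tending to one.*

*Proof.* See Appendix A.4. ∎

The last statement allows arbitrary processing of $\widehat B^\top x$. It therefore covers both classifiers of Bing et al. (2024) when their regression step is invariant and tractable. For $s=L$, the lasso and $\Omega_2$ need about $L^2$ observations, while the best tractable invariant penalty needs $L^{5/2}$.

### 3.3 Lower bounds under sparse Fisher directions

**Theorem 6.** *Let Assumption 2 hold, let $\log^2L\le r\le L/2$, and fix $\epsilon>0$. The worst-case misclassification probability over $\mathcal P_F(r,s)$ tends to one*

1. *for every classifier, if $n\le L^{-\epsilon}r(s+L)$;*
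2. *for every polynomial-time classifier, if $n\le L^{-\epsilon}r(s\sqrt L+L)$ and Conjecture 1 holds.*

*This remains true when $\Sigma_w=I$ is known and the non-zero Fisher eigenvalues are distinct.*

*Proof.* See Appendix A.3. ∎

No invariance is assumed here. Together with Corollary 4, this shows that $\Omega_3$ reaches the threshold for all efficient methods.

*Remark 1 (The origin of $\sqrt L$).* In the hard models, each relevant row of $\mathbf X^\top\widetilde{\mathbf Y}/\sqrt n$ has signal energy about $n/(rs)$, ignoring logarithms. Its noise energy is $L\pm O(\sqrt L)$. When $B$ is sparse, the lasso compares the signal with the noise in one entry. The group lasso compares it with $L$, and the semidefinite penalty with the fluctuation $\sqrt L$.

*Remark 2 (Scope).* We do not claim that the powers of $\Delta$ and $\eta$ in Theorem 3 are optimal, or that $d_4$ is necessary under every tuning of the group lasso. The upper bounds need no lower bound on $p$, and the unconditional lower bounds need only $p\ge sL^2$. The exponent 15 comes from the reduction in Appendix B.3 and has not been optimized.

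## A Main proofs

### A.1 Proof of Theorem 3

Since $d\ge s$ and $rd\ge L$, we have $L\zeta/n\le\eta^2$ and $rs\zeta/n\le\eta^2$. Lemma 9 in Appendix B.1 therefore applies, and we work on its event.

*The regression matrix.* Compare the objective (2.3) at $\widehat W$ and at $W$. By (B.1),
$$
\begin{aligned}
\frac1n\|\mathbf X(\widehat W-W)\|_F^2&\le\frac\lambda2\Omega(\widehat W-W)+\lambda\Omega(W)-\lambda\Omega(\widehat W)+\lambda\\
&\le\frac{3\lambda}2\Omega(W)-\frac\lambda2\Omega(\widehat W)+\lambda .
\end{aligned}
$$
Thus $\Omega(\widehat W)\le3\Omega(W)+2$. Together with Lemma 1, this gives
$$\frac1n\|\mathbf X(\widehat W-W)\|_F^2\lesssim\Delta\eta,\qquad \|\widehat W\|_{1,2}+\|W\|_{1,2}\lesssim\sqrt{rs\Delta}. \tag{A.1}$$
Minkowski's inequality shows that $\sum_\ell\|A_{\cdot\ell}\|_1^2\le\|A\|_{1,2}^2$ for every matrix $A$. Apply (B.3) to each column of $\widehat W-W$ and use $\widehat\Sigma_w\preceq2\widehat\Sigma$ to obtain
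$$\mathcal E(\widehat B)\lesssim\Delta\eta+\tau^2rs\Delta\lesssim\Delta\eta .$$

*The discriminant directions.* Let $\widehat J=D_\pi^{-1/2}\widehat HD_\pi^{-1/2}=I-\widehat W^\top\widehat\Sigma\widehat W$. By (B.2), $\|\widehat\Sigma^{1/2}W\|_{\rm op}\lesssim1$. Expanding $\widehat J$ around $W$ and using (A.1) and (B.2),
$$\|\widehat J-J\|_{\rm op}\lesssim\eta+\sqrt{\Delta\eta}+\Delta\eta\lesssim\sqrt{\Delta\eta}.$$
For $c$ small, this is at most $1/(2+2\Delta)$. By (2.2), $\widehat J$ is then invertible and $\|\widehat J^{-1}\|_{\rm op}\le4\Delta$.

The matrix $\widehat W^*=\widehat W\widehat J^{-1}$ has columns $\sqrt{\pi_\ell}\,b_\ell$. As in Bing et al. (2024),
$$\widehat W^*-W^*=(\widehat W-W)\widehat J^{-1}+W^*(J-\widehat J)\widehat J^{-1}.$$
Writing $\rho_\ell=\|\Sigma_w^{1/2}b_\ell\|_2$, we conclude from (2.2), (A.1) and $\Delta^3\eta\le c$ that
$$\|\Sigma_w^{1/2}(\widehat W^*-W^*)\|_F\lesssim\Delta^2\sqrt\eta,\qquad \sum_\ell\pi_\ell\rho_\ell^2\lesssim\Delta,\qquad \tau^2\sum_\ell\pi_\ell\|b_\ell\|_1^2\lesssim\Delta^3\eta^2. \tag{A.2}$$

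*The excess risk.* By (B.3), $\rho_\ell\le\widehat\rho_\ell\le\rho_\ell+2\tau\|b_\ell\|_1$. Let $f_\ell$ be the density of class $\ell$. Let $\widehat f_\ell$ be the density of $N_p(\Sigma_wb_\ell,\Sigma_w)$ multiplied by $\exp\{-(\widehat\rho_\ell^{\,2}-\rho_\ell^2)/2\}\le1$. The rule (2.5) maximizes $\pi_\ell\widehat f_\ell(x)$, so pointwise
$$\pi_{g^*}f_{g^*}-\pi_{\widehat g}f_{\widehat g}\le\sum_\ell\pi_\ell|f_\ell-\widehat f_\ell| .$$
The $L^1$ distance between two Gaussians with a common covariance is at most their Mahalanobis distance. Integration therefore gives
$$\mathcal R(\widehat g)\le\sum_\ell\pi_\ell\Big\{\|\Sigma_w^{1/2}(b_\ell-B^*_{\cdot\ell})\|_2+2\tau\|b_\ell\|_1\rho_\ell+2\tau^2\|b_\ell\|_1^2\Big\}.$$
By Cauchy–Schwarz and (A.2), the right side is $\lesssim\Delta^2\sqrt\eta+\Delta^2\eta+\Delta^3\eta^2\lesssim\Delta^2\sqrt\eta$. ∎

### A.2 A least favourable family

Let $\log^2L\le r\le L/2$ and $\Sigma_w=I$. Split the features into $r$ blocks of size $q=\lfloor p/r\rfloor$, leaving any remainder without signal. Independently for each $a\le r$, let $u_a$ equal $s^{-1/2}$ on a uniformly chosen $s$-subset of block $a$, and zero elsewhere. For an orthonormal system $V=(v_1,\dots,v_r)$ in $1_L^\perp$, set
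$$\Theta=\frac M{\sqrt L}=\sum_{a=1}^r\sigma_au_av_a^\top,\qquad \sigma_a^2=\Big(1+\frac ar\Big)\frac{16\log L}r .$$
Then
$$\Sigma=I+\sum_a\sigma_a^2u_au_a^\top,\qquad W=\sum_a\frac{\sigma_a}{1+\sigma_a^2}u_av_a^\top .$$
The Fisher directions are the $u_a$, their eigenvalues are distinct, and $\mathcal E(0)=\|W\|_F^2\asymp\log L$ is deterministic. We use two choices of $V$.

*The random prior* takes $V$ uniform and independent of the $u_a$. For $k\ne\ell$, the variable $\|V^\top(e_k-e_\ell)\|_2^2/2$ has the $\mathrm{Beta}(r/2,(L-1-r)/2)$ law. Hence $\|V^\top(e_k-e_\ell)\|_2^2\in[r/L,3r/L]$ except with probability $2e^{-cr}$. By a union bound, with probability tending to one all squared distances lie in $[16\log L,96\log L]$, so the model belongs to $\mathcal P_F(r,s)$.

*The aligned prior* takes $r=\lfloor L/2\rfloor$ and $v_a=(e_{2a-1}-e_{2a})/\sqrt2$. The means are $\pm\sqrt{L/2}\,\sigma_au_a$, together with zero if $L$ is odd. For large $L$, all these models belong to $\mathcal P_B(s)$.

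The next two propositions are proved in Appendix B. Both hold under Assumption 2 for any fixed $\epsilon\in(0,1)$, and probabilities include averaging over the prior.

**Proposition 7.** *Suppose that $n\le L^{-\epsilon}rs$ under either prior, or that $n\le L^{-\epsilon}rL$ under the random prior. Then every classifier has accuracy $o(1)$, and every estimator has $\mathbb E\,\mathcal E(\widehat B)\ge\mathcal E(0)-o(1)$.*

**Proposition 8.** *Assume Conjecture 1 and $n\le L^{-\epsilon}rs\sqrt L$. Let $\mathbb P_1$ be the law of the sample under the random prior, and $\mathbb P_0$ its law when $M=0$. Every polynomial-time test $\phi$ satisfies $\mathbb P_1(\phi=1)-\mathbb P_0(\phi=1)\le1/L$ for all large $L$.*

Below we decrease $\epsilon$ to absorb constant factors. We also pass to subsequences on which one term of each threshold is the larger.

### A.3 Proof of Theorem 6

Part 1 follows from Proposition 7, as does part 2 when $s<\sqrt L$.

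Suppose $s\ge\sqrt L$. Given a sample of size $2n$, train the classifier on half of each class. Apply it to an unused observation from a uniformly chosen class, and let $\phi=1$ if the answer is correct. Then $\mathbb P_0(\phi=1)=1/L$, so Proposition 8 bounds the accuracy under the random prior by $2/L$. That prior gives $\mathcal P_F(r,s)$ probability tending to one, which proves the claim. ∎

### A.4 Proof of Theorem 5

Take $r=\lfloor L/2\rfloor$. Part 1 is Proposition 7 for the aligned prior.

Let $\widehat B$ be invariant and let $P$ project onto its column space. If $\mathbf X$ comes from the model $\Theta$, then $Q_O\mathbf X$ comes from the model $\Theta O^\top$, whose rescaled regression matrix is $WO^\top$. The group $\mathcal O$ acts transitively on the systems $V$. Hence the laws of $\mathcal E(\widehat B)$ and $\|P\Theta\|_F$ are the same under the two priors. Proposition 7 now gives part 2, and also part 3 when $s<\sqrt L$.

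Suppose $s\ge\sqrt L$ and $\widehat B$ runs in polynomial time. Take a second balanced sample of size $n'=L\lceil L^{1/4}\rceil$. The total size $n+n'$ satisfies the condition of Proposition 8 with a smaller $\epsilon$. The rescaled class means of the second sample form a matrix $Z'=\sqrt{n'}\,\Theta+N$, where $N$ is standard Gaussian and independent of $(P,\Theta)$. Let $\phi=1$ when
$$\|PZ'\|_F^2>L\,\mathrm{rank}(P)+L\log L .$$
Given $(P,\Theta)$, the statistic has mean $L\,\mathrm{rank}(P)+\nu$ and variance at most $2L^2+4\nu$, where $\nu=n'\|P\Theta\|_F^2$. By Chebyshev's inequality, $\mathbb P_0(\phi=1)\to0$. By the same inequality, the conditional probability of $\phi=1$ tends to one uniformly on $\{\nu\ge2L\log L\}$.

Proposition 8 therefore forces $\|P\Theta\|_F^2\le2L^{-1/4}\log L$ with probability tending to one. By invariance this also holds under the aligned prior, and hence along some sequence of models in $\mathcal P_B(s)$. On these models,
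$$\mathcal E(\widehat B)\ge\|W\|_F^2-\|PW\|_F^2\ge\mathcal E(0)-\|P\Theta\|_F^2,$$
so $\widehat B$ fails.

Finally, given the data, $\widehat B^\top X$ is a function of $PX$. In class $\ell$, the law of $PX$ is within total variation distance $\|P\mu_\ell\|_2$ of $N(0,P)$. Any classifier based on it therefore has accuracy at most
$$\frac1L+\frac1L\sum_\ell\|P\mu_\ell\|_2\le\frac1L+\|P\Theta\|_F,$$
which tends to zero in probability. ∎

## B Technical lemmas

### B.1 Concentration inequalities

**Lemma 9.** *Let Assumption 1 hold, let $L\zeta\le cn$, and take $\lambda,\tau$ as in Theorem 3. With probability at least $1-C/n$,*
$$\Omega^*\big(\mathbf X^\top(\widetilde{\mathbf Y}-\mathbf XW)/n\big)\le\lambda/4, \tag{B.1}$$
$$\|W^\top(\widehat\Sigma-\Sigma)W\|_{\rm op}\lesssim\sqrt{L\zeta/n}, \tag{B.2}$$
$$\big|\|\widehat\Sigma_w^{1/2}b\|_2-\|\Sigma_w^{1/2}b\|_2\big|\le\tau\|b\|_1\qquad\text{for all }b\in\mathbb R^p. \tag{B.3}$$

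*Proof.* All bounds below hold outside events of total probability $C/n$. Write $\mathbf X=\widetilde{\mathbf Y}\Theta^\top+\mathbf E\Sigma_w^{1/2}$, with $\mathbf E$ standard Gaussian. Let $U$ be an orthonormal basis of the column space of $\Sigma_w^{-1/2}\Theta$. Put
$$\Xi=(\widetilde{\mathbf Y},\mathbf EU),\qquad S=\Xi^\top\Xi/n-I .$$
The upper left block of $S$ is zero. Its off-diagonal block has independent $N(0,1/n)$ entries, and its lower right block is a centred Gaussian sample covariance of dimension at most $L$. Standard Gaussian and Wishart bounds give $\|S\|_{\rm op}\lesssim\sqrt{L\zeta/n}$. For fixed unit vectors $x,y$, they also give $|x^\top Sy|\lesssim\sqrt{\zeta/n}$ with probability at least $1-Ce^{-4\zeta}$.

Define
$$T_1=\begin{pmatrix}\Theta^\top\\U^\top\Sigma_w^{1/2}\end{pmatrix},\qquad T_2=\begin{pmatrix}I_L\\0\end{pmatrix}-T_1W,\qquad \Gamma=\Sigma_w^{1/2}(I-UU^\top)\Sigma_w^{1/2}.$$
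Then $\mathbf X=\Xi T_1+\mathbf X_0$, where $\mathbf X_0$ is independent of $\Xi$ and has independent $N(0,\Gamma)$ rows. By (2.1), $\Gamma W=0$ and $\mathbf X_0W=0$. The residual matrix is therefore $\mathbf R=\widetilde{\mathbf Y}-\mathbf XW=\Xi T_2$. Direct multiplication gives
$$T_1^\top T_1=\Sigma-\Gamma,\qquad T_1^\top T_2=0,\qquad T_2^\top T_2=J .$$
In particular, $\|T_1\|_{\rm op}^2\lesssim\Delta$, $\|T_1W\|_{\rm op}\le1$, $\|T_2\|_{\rm op}\le1$ and $\|\mathbf R\|_{\rm op}^2\le2n$. Since $W^\top(\widehat\Sigma-\Sigma)W=(T_1W)^\top S\,T_1W$, (B.2) follows.

For (B.1), write
$$\mathbf X^\top\mathbf R/n=T_1^\top ST_2+\mathbf X_0^\top\mathbf R/n .$$
The first term has operator norm $\lesssim\sqrt{\Delta L\zeta/n}$. By a union bound, its entries are $\lesssim\sqrt{\Delta\zeta/n}$ in absolute value. Given $\Xi$, the second term has the law of $n^{-1/2}N(\mathbf R^\top\mathbf R/n)^{1/2}$, where $N$ has $L$ independent $N(0,\Gamma)$ columns. Its entries are thus $\lesssim\sqrt{\zeta/n}$. As $\Omega_1^*=\sqrt s\|\cdot\|_\infty$ and $\Omega_4^*\le\sqrt{sL}\|\cdot\|_\infty$, this proves (B.1) for $i=1,4$.

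For $i=2,3$, Lemma 1 gives $\Omega_i^*\le\|\cdot\|_{\rm op}$, which handles the first term. Every square contraction is a convex combination of orthogonal matrices, so $\Omega_i^*(NT)\le\|T\|_{\rm op}\Omega_i^*(N)$. It remains to bound $\Omega_i^*(N)$.

The Gaussian operator norm bound, with a union bound over at most $p^s$ supports, gives $\Omega_2^*(N)^2\lesssim L+s\zeta$. For $\Omega_3$ we separate mean and fluctuation, as Berthet and Rigollet (2013a) do for their semidefinite test. Bernstein's inequality gives $\|NN^\top-L\Gamma\|_\infty\lesssim\sqrt{L\zeta}+\zeta$. Taking $S_1=L\Gamma$ in (2.4),
$$\Omega_3^*(N)^2\lesssim L+s(\sqrt{L\zeta}+\zeta)\lesssim d_3\zeta .$$
This completes the proof of (B.1).

For (B.3) we use the deviation inequality of Liaw et al. (2017). If $G$ is a $k\times p$ standard Gaussian matrix, $g\sim N(0,I_p)$ and $\mathcal T$ is bounded, then with probability at least $1-2e^{-t^2}$,
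$$\sup_{x\in\mathcal T}\big|\|Gx\|_2-\sqrt k\|x\|_2\big|\lesssim\mathbb E\sup_{x\in\mathcal T}|g^\top x|+t\sup_{x\in\mathcal T}\|x\|_2 .$$
Take $k=n-L$, $t^2=\zeta$ and $\mathcal T=\{\Sigma_w^{1/2}b:\|b\|_1\le1\}$. The right side is $\lesssim\sqrt\zeta$, and $k\widehat\Sigma_w$ has the law of $\Sigma_w^{1/2}G^\top G\Sigma_w^{1/2}$. Homogeneity in $b$ gives (B.3). ∎

### B.2 Proof of Proposition 7

Let $\mathcal K$ be the Kullback–Leibler divergence between the laws of a sample of size $2n$ under the prior and under $M=0$. We first show that $\mathcal K/n\to0$.

The rescaled class means are sufficient. Their $a$th block is $Z_a=\theta_au_av_a^\top+N_a$, with $N_a$ standard Gaussian and
$$\theta_a^2=2n\sigma_a^2\le64\,n\log(L)/r .$$
Given $v_1,\dots,v_{a-1}$, this block is independent of the earlier ones. The chain rule, convexity and the inequality $\mathrm{KL}\le\log(1+\chi^2)$ give
$$\mathcal K\le\sum_a\log\mathbb E\exp\{\theta_a^2\langle u_a,u_a'\rangle\langle v_a,v_a'\rangle\},$$
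where primes denote conditionally independent copies.

Suppose $n\le L^{-\epsilon}rs$, so that $\theta_a^2\le s$ for large $L$. Bound $\langle v_a,v_a'\rangle$ by one. The variable $s\langle u_a,u_a'\rangle$ is hypergeometric, and its moment generating function is at most that of $\mathrm{Bin}(s,s/q)$. The $a$th term is thus at most $(s^2/q)(e^{\theta_a^2/s}-1)\le2\theta_a^2s/q$. Hence $\mathcal K/n\lesssim(s/q)\log L\to0$.

Suppose instead that $n\le L^{-\epsilon}rL$ and $V$ is random. Then $v_a$ and $v_a'$ are uniform on the unit sphere of a space of dimension $L-a\ge L/2$, so $\mathbb Ee^{t\langle v_a,v_a'\rangle}\le e^{t^2/L}$. The $a$th term is at most $\theta_a^4/L$. Hence $\mathcal K/n\lesssim L^{-\epsilon}\log^2L\to0$.

Now split the sample into two balanced halves. Let $P_\ell$ be the predictive law of a new observation from class $\ell$, given the first half $\mathbf X$. The chain rule, and superadditivity of divergence from a product measure, give
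$$\frac1L\sum_\ell\mathbb E\,\mathrm{KL}\big(P_\ell\,\|\,N(0,I)\big)\le\mathcal K/n .$$
By Pinsker's inequality, every classifier has accuracy at most $1/L+\sqrt{\mathcal K/n}$.

The divergence of a law from $N(0,I)$ is at least half the squared norm of its mean. Hence $\mathbb E\|\mathbb E[\Theta\mid\mathbf X]\|_F^2\le2\mathcal K/n$. Each block of $W$ is the corresponding block of $\Theta$ divided by $1+\sigma_a^2$, so the same bound holds for $W$. Since the posterior mean minimizes squared error,
$$\mathbb E\,\mathcal E(\widehat B)\ge\|W\|_F^2-2\mathcal K/n. \qquad ∎$$

### B.3 Proof of Proposition 8

Suppose that $\phi$ has advantage greater than $1/L$ for infinitely many $L$. We contradict Conjecture 1 with
$$m_1=s^2L,\qquad k_1=s,\qquad m_2=\lfloor L/2\rfloor,\qquad k_2=\lceil L^{(1-\epsilon)/2}\rceil .$$
Set $\delta=1/\log L$, $\theta=\delta\sqrt{sk_2}/2$ and $\gamma=L^{-2}$. The signal strengths in a sample of size $n$ are $\theta_a=\sqrt n\,\sigma_a$. For large $L$ they satisfy
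$$\theta_a^2\le32\,sL^{1/2-\epsilon}\log L\le\theta^2 .$$
Below, *noise* means a matrix of independent standard normal entries. A *spike* is a matrix $uv^\top$ in which $v$ is a unit vector and $u$ equals $s^{-1/2}$ on $s$ coordinates and zero elsewhere.

**Step 1: from bits to Gaussians.** This is a variant of the constructions of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Let $\varphi$ be the standard normal density and put
$$\psi(x)=(e^{\delta x-\delta^2/2}-1)\,\mathbf 1\{|x-\delta/2|\le(\log2)/\delta\}.$$
Then $|\psi|\le1$, and $\int\psi\varphi=0$ by symmetry about $\delta/2$. Replace each bit $b$ independently by a draw from the density $\{1+(2b-1)\psi\}\varphi$. Rejection sampling with at most $L$ trials per entry does this with total error $o(1)$.

A fair bit becomes $N(0,1)$. A bit equal to one becomes a variable within total variation distance $2e^{-c\log^2L}$ of $N(\delta,1)$. Up to total variation $o(1)$, the resulting $m_1\times m_2$ matrix $G$ is therefore noise under the null. Under the alternative it is $2\theta$ times a spike, plus noise.

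**Step 2: from $r$ orthogonal spikes to one.** Given a matrix $A$ with $L^{13}m_1\le q$ rows and $m_2$ columns, run the following experiment.

1. Choose $a$ uniformly from $\{1,\dots,r\}$. For $b<a$, draw $(u_b,v_b)$ from the random prior and let block $b$ be $\theta_bu_bv_b^\top$ plus noise. Fill the blocks $b>a$ and all remaining rows with noise.
2. Pad $A$ with noise to size $q\times L$ and permute its rows uniformly.
3. Multiply the result on the right by $R^\top$. Here $R$ is orthogonal, and its first $m_2$ columns form a uniform orthonormal system perpendicular to $1_L,v_1,\dots,v_{a-1}$. This is possible because $L-a\ge m_2$.
4. Multiply by $\theta_a/\theta$, add $(1-\theta_a^2/\theta^2)^{1/2}$ times fresh noise, and use the result as block $a$.
5. From the assembled $p\times L$ matrix $Z$, create $m=n/L$ observations of each class $\ell$ as $Z_{\cdot\ell}/\sqrt m+\xi_i-\bar\xi$. Here $\xi_1,\dots,\xi_m$ are fresh $N(0,I_p)$ vectors with average $\bar\xi$. Apply $\phi$.

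Let $f(A)$ be the probability that the output is one. Let $\alpha_a$ be the probability that $\phi=1$ when only the first $a$ blocks of the random prior carry signal.

If $A$ is noise $N$, the output given $a$ has mean $\alpha_{a-1}$. If $A=\theta uv^\top+N$ for a fixed spike, operations 2 and 3 give that spike exactly the conditional prior law of $u_av_a^\top$, so the mean is $\alpha_a$. Put $\bar f=\mathbb Ef(N)$. Averaging over $a$, we obtain for every spike
$$\mathbb Ef(\theta uv^\top+N)-\bar f=\frac{\alpha_r-\alpha_0}r\ge2\gamma. \tag{B.4}$$

**Step 3: amplifying the advantage.** We hide the input in a larger random matrix, an idea used for planted clique by Hirahara and Shimizu (2024). Given an $m_1\times m_2$ matrix $G'$, stack $L^{13}$ matrices of this size. A uniformly chosen one equals $G'$ and the others are noise. Let $h(G')$ be the expected value of $f$ on this stack.

The centred conditional expectations of $f(N)$ given its separate layers are projections onto mutually orthogonal subspaces. Their variances therefore sum to at most one. By convexity, when $G'$ is noise, $h(G')$ has mean $\bar f$ and variance at most $L^{-13}$. Thus
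$$\mathbb P\{h(G')\ge\bar f+\gamma/2\}\le4L^{-9}. \tag{B.5}$$
When $G'$ is $\theta$ times a fixed spike plus noise, (B.4) and $h\le1$ show that the set $\mathcal A=\{h\ge\bar f+\gamma\}$ has probability at least $\gamma$.

From the matrix $G$ of Step 1, form $G'=G/2+(\sqrt3/2)N'$ with fresh noise $N'$. Under the null, $G'$ is noise. Under the alternative, it is $\theta$ times the spike plus noise, and its noise has correlation $1/2$ with that of $G$.

Let $T_\rho$ be the Gaussian noise operator with correlation $\rho$. Borell's (1982) reverse hypercontractive inequality states that $\|T_\rho w\|_{t'}\ge\|w\|_t$ for $w\ge0$, $t'\le t<1$ and $\rho^2\le(1-t)/(1-t')$. Condition on the spike and take $t=1/2$, $t'=-1$ and $\rho=1/2$. This gives
$$\mathbb E\big[1/\mathbb P(G'\in\mathcal A\mid G)\big]\le\gamma^{-2}.$$
By Markov's inequality, $\mathbb P(G'\in\mathcal A\mid G)\ge\gamma^3$ with probability at least $1-\gamma$.

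Now draw $L^8=\gamma^{-4}$ copies of $G'$, independent given $G$. Under the alternative, at least one lies in $\mathcal A$ with probability at least $1-\gamma-e^{-1/\gamma}$. Under the null, (B.5) shows that all of them satisfy $h<\bar f+\gamma/2$ with probability at least $1-4/L$.

Estimate $\bar f$ and each $h(G')$ from $L^5$ simulations. By Hoeffding's inequality, all the errors are below $\gamma/10$ with probability tending to one. Declare a planted biclique if some estimated difference $h(G')-\bar f$ exceeds $3\gamma/4$. This test runs in polynomial time, and both of its error probabilities tend to zero along the chosen values of $L$. This contradicts Conjecture 1. ∎
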